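\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm, amsfonts, amssymb, cite}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\huge A Sharp Condition on Vanishing Weights for Solving Positive Definite Linear Equations by Subset Equalizing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies {\em Subset Equalizing} (SE), the algorithm of Lu and Tang for solving positive definite linear equations over a network that agents join and leave. Their convergence theorem requires the agents' weight matrices to stay uniformly positive definite. We determine how far this requirement can be relaxed. Suppose time is divided into connected windows of arbitrary lengths, and the weight matrices in the $j$th window are bounded below by a constant times $a_j\in(0,1]$. Fix the observed matrices of two or more initial members. If they are not simultaneously diagonalizable by congruence, then convergence of all estimates is guaranteed, for every number of agents and every right-hand side, if and only if $(a_1+\cdots+a_j)/(1+\ln(1/a_j))\to\infty$. If they are, the condition is $\sum_ja_j=\infty$, and these are the only data for which SE is always bounded. Under the original hypotheses of uniform connectivity and uniform positive definiteness, we also obtain a rate constant that is linear in both the window length and the ratio of the weight bounds, instead of exponential in the smaller of the window length and the number of agents. A family of path networks attains it up to an absolute factor.
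\end{abstract}

\section{Introduction}\label{sec:intr}

\IEEEPARstart{M}{any} estimation tasks in multi-agent systems come down to linear equations whose data are scattered among the agents. Here, each agent $i$ in a set $\mathcal{F}$ holds a symmetric positive definite matrix $P_i\in\mathbb{R}^{n\times n}$ and a vector $q_i\in\mathbb{R}^n$, and the unknown is the solution $z$ of
\begin{align}
\Bigl(\sum_{i\in\mathcal{F}}P_i\Bigr)z=\sum_{i\in\mathcal{F}}q_i.\label{eq:prob}
\end{align}
Least-squares sensor fusion \cite{XBL} and average consensus both have this form. Lu and Tang \cite{LT} proposed {\em Subset Equalizing} (SE) for solving \eqref{eq:prob} while agents come and go, and proved theorems on its boundedness, asymptotic convergence, and exponential convergence. In all three, the conclusion on the estimates assumes that the weight matrices stored by the agents are bounded below by a fixed multiple of the identity. This holds if the membership eventually stops changing. Otherwise the agents cannot enforce it: a member that repeatedly hosts a visitor, who then leaves through someone else, has its matrix halved at every visit.

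Much is known when the weights are scalars. For doubly stochastic averaging with positive entries bounded below, Nedi\'c {\em et al.} \cite{NOOT} obtained tight polynomial rates by sorting the agents' values. Sonin's decomposition--separation theorem \cite{Sonin} describes arbitrary finite chains, but does not give limits for the values of agents whose weights vanish. Bolouki and Malham\'e \cite{BM} used it to characterize consensus in the class of Touri and Nedi\'c \cite{TN}, where the weights are bounded below. Sufficient conditions that allow degenerating weights are available for slowly growing imbalance \cite{MG} and for push-sum \cite{RGLT,OPS}. Later work on open networks \cite{HM,FF,Mak} addresses a target that moves with the membership, and the exact convergence in \cite{Mak} is proved once the membership has settled. The scalar theory rests on each update being a convex combination. A matrix-weighted average, however, can leave the convex hull of its arguments \cite{CL}. We know of no earlier result that identifies how fast the weights of SE may vanish.

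In this paper, we answer that question. After recalling the model in Section~\ref{sec:model} and the algorithm in Section~\ref{sec:SE}, we introduce in Section~\ref{sec:conn} a graded notion of connectivity. It requires the weight matrices in the $j$th connected window to be at least a constant times $a_j$, and it places no limit on the lengths of the windows. The hypotheses of the convergence theorem in \cite{LT} are the case $a_j\equiv1$.

We then sharpen, in Section~\ref{sec:conv}, each of the three theorems of \cite{LT}. The main result, Theorem~\ref{thm:conv}, identifies for any two or more given $P_i$'s exactly which sequences $(a_j)$ guarantee convergence in networks of every size. The answer takes one of two forms, according to whether the $P_i$'s are simultaneously diagonalizable by congruence. For instance, $ja_j\to\infty$ always suffices, whereas $a_j=1/j$ suffices only in the diagonalizable case. Theorem~\ref{thm:boun} shows that the same property decides whether SE is always bounded. Theorem~\ref{thm:rate} keeps the hypotheses of the rate theorem in \cite{LT} and makes its constant linear in the ratio of the weight bounds.

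Section~\ref{sec:exam} gives examples, Section~\ref{sec:conc} concludes, and the Appendix contains the proofs. We write $\mathbb{N}$ and $\mathbb{P}$ for the nonnegative and the positive integers, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_Q^2$ for $x^TQx$. Matrix inequalities refer to the semidefinite order.

\section{Network Modeling and Problem Formulation}\label{sec:model}

We work in the model of \cite{LT}. There are $M$ agents, and those in $\mathcal{M}(k)$ are the {\em members} at time $k\in\mathbb{N}$:
\begin{enumerate}
\renewcommand{\theenumi}{A\arabic{enumi}}
\item The initial members form the set $\mathcal{M}(0)=\mathcal{F}$ and hold the data of \eqref{eq:prob}.
\item At each time $k\in\mathbb{P}$, a {\em meeting} is held by three disjoint sets: a set $\mathcal{J}(k)$ of non-members who join, a nonempty set $\mathcal{I}(k)$ of members who stay, and a set $\mathcal{L}(k)$ of members who leave.
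\item Those who leave lose their memory, and $\mathcal{M}(k)=(\mathcal{M}(k-1)\cup\mathcal{J}(k))-\mathcal{L}(k)$.
\end{enumerate}
These sets make up the {\em action sequence} $\mathcal{A}$, which is imposed on the agents. We abbreviate the agents who bring information to meeting $k$, and those who carry it away, as
\begin{align*}
G^-(k)=\mathcal{I}(k)\cup\mathcal{L}(k),\quad G^+(k)=\mathcal{J}(k)\cup\mathcal{I}(k).
\end{align*}
Both are nonempty. We assume $|\mathcal{F}|\ge2$, since a lone initial member already knows $z$.

Each member keeps an estimate $z_i(k)\in\mathbb{R}^n$. The goal is that {\em every} member learn the solution:
\begin{align}
\lim_{k\to\infty}\ \max_{i\in\mathcal{M}(k)}\|z_i(k)-z\|=0.\label{eq:goal}
\end{align}

\section{Subset Equalizing}\label{sec:SE}

In SE, each member stores a weight matrix $Q_i(k)$ alongside its estimate.

\begin{algorithm}[Subset Equalizing \cite{LT}]
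Each $i\in\mathcal{F}$ starts from $z_i(0)=P_i^{-1}q_i$ and $Q_i(0)=P_i$. At time $k\in\mathbb{P}$, let
\begin{align*}
S(k)&=\sum_{i\in G^-(k)}Q_i(k-1),\\
x(k)&=S(k)^{-1}\sum_{i\in G^-(k)}Q_i(k-1)z_i(k-1).
\end{align*}
Each $i\in G^+(k)$ sets $z_i(k)=x(k)$. If $\mathcal{J}(k)\cup\mathcal{L}(k)\ne\emptyset$, each $i\in G^+(k)$ also sets $Q_i(k)=S(k)/|G^+(k)|$. All other variables of the members are kept.\hfill$\blacksquare$
\end{algorithm}

A meeting preserves $\sum_iQ_i$ and $\sum_iQ_iz_i$. Expanding squares around $x(k)$ gives, for every $c\in\mathbb{R}^n$,
\begin{align}
&\sum_{i\in G^-(k)}\|z_i(k-1)-c\|_{Q_i(k-1)}^2\nonumber\\
&\qquad=\sum_{i\in G^+(k)}\|z_i(k)-c\|_{Q_i(k)}^2+d(k),\label{eq:pyth}
\end{align}
where $d(k)=\sum_{i\in G^-(k)}\|z_i(k-1)-x(k)\|_{Q_i(k-1)}^2$. By the conservation laws, $z$ is always the weighted mean of the estimates. Hence the Lyapunov-like function of \cite{LT},
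\begin{align*}
V(k)=\sum_{i\in\mathcal{M}(k)}\|z_i(k)-z\|_{Q_i(k)}^2,
\end{align*}
satisfies $V(k-1)-V(k)=d(k)$ and
\begin{align}
V(k)\le\sum_{i\in\mathcal{M}(k)}\|z_i(k)-c\|_{Q_i(k)}^2,\quad\forall c\in\mathbb{R}^n.\label{eq:mean}
\end{align}

Let $\beta$ be the largest eigenvalue of $\sum_{i\in\mathcal{F}}P_i$, and let $\kappa=\max_{i\in\mathcal{F}}\lambda_{\max}(P_i)/\lambda_{\min}(P_i)$. For the analysis, define scalars $w_i(k)>0$ by applying the update rule of the $Q_i$'s to $w_i(0)=\lambda_{\min}(P_i)$. That rule is linear, with nonnegative coefficients determined by $\mathcal{A}$. Therefore,
\begin{align}
w_i(k)I\le Q_i(k)\le\kappa w_i(k)I,\quad\sum_{i\in\mathcal{M}(k)}w_i(k)\le\beta.\label{eq:w}
\end{align}
Thus a weight matrix may become arbitrarily small, but its condition number never exceeds $\kappa$.

\begin{remark}\label{rem:coor}
For invertible $T$, replacing $(P_i,q_i)$ by $(T^TP_iT,T^Tq_i)$ replaces $z$, $z_i(k)$, and $Q_i(k)$ by $T^{-1}z$, $T^{-1}z_i(k)$, and $T^TQ_i(k)T$. We may thus change coordinates when studying boundedness or convergence.
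\end{remark}

\section{Network Connectivity}\label{sec:conn}

In this section, we express the connectivity of \cite{LT} through a graph and then grade it by the size of the weights.

A {\em window} is an interval $[s,t]$ of times with $s\le t$. Its graph $\mathcal{H}(s,t)$ has an {\em initial vertex} with value $z_i(s)$ for each $i\in\mathcal{M}(s)$, and a vertex with value $x(k)$ for each meeting $k\in[s+1,t]$. At any time in the window, a member {\em occupies} the latest of these meetings that it has attended, or its initial vertex if it has attended none. Its estimate is the value of the vertex it occupies. For each $i\in G^-(k)$, an undirected edge joins meeting $k$ to the vertex occupied by $i$ at time $k-1$. In particular, initial vertices have degree at most one.

The window is {\em connected} if $\mathcal{H}(s,t)$ is connected. For a component $X$ of $\mathcal{H}(s,t)$, let $X(k)$ be the set of members occupying its vertices at time $k$.

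\begin{proposition}\label{pro:comp}
Let $X$ be a component of $\mathcal{H}(s,t)$ and let $c\in\mathbb{R}^n$. As $k$ runs over $[s,t]$: (i) $X(k)$ is never empty, and $\sum_{i\in X(k)}w_i(k)$ is constant; and (ii) $\sum_{i\in X(k)}\|z_i(k)-c\|_{Q_i(k)}^2$ varies by at most $V(s)-V(t)$. Moreover, (iii) a window that contains a connected window is connected.
\end{proposition}

The sets $X(t)$ start as singletons and are merged by the meetings that touch them, so they are the nonempty sets $C_i(s,t)$ of \cite{LT}. The quantity $h(s)$ of \cite{LT} is therefore the least $t-s$ for which $[s,t]$ is connected, or $\infty$ if there is none. As there, the network is {\em connected under $\mathcal{A}$} if every $h(s)$ is finite, and {\em uniformly connected under $\mathcal{A}$} if $h^*=\sup_sh(s)<\infty$.

We say that a window has {\em floor} $\alpha>0$ if $Q_i(k)\ge\alpha I$ for all $k$ in the window and all $i\in\mathcal{M}(k)$.

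\begin{definition}\label{def:aconn}
Let $a=(a_j)_{j\in\mathbb{P}}$ be a sequence in $(0,1]$. The network is {\em $a$-connected under $\mathcal{A}$} if there are $\mu>0$ and times $k_0<k_1<\cdots$ such that, for each $j\in\mathbb{P}$, the window $[k_{j-1},k_j]$ is connected and has floor $\mu a_j$.
\end{definition}

The sequence $a$ need not be monotone, and the lengths $k_j-k_{j-1}$ need not be bounded. Changing the $P_i$'s affects only $\mu$, so this is a property of $\mathcal{A}$. For $a_j\equiv1$, it says that the network is connected and the $Q_i(k)$'s are uniformly positive definite, which are the hypotheses of \cite[Theorem~2]{LT}.

\section{Boundedness and Convergence}\label{sec:conv}

In this section, we state the results, leaving the longer proofs to the Appendix. The following property of the data governs the first two theorems.

\begin{definition}
The $P_i$'s are {\em simultaneously diagonalizable by congruence} (SDC) if there is an invertible $T$ such that $T^TP_iT$ is diagonal for every $i\in\mathcal{F}$.
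\end{definition}

The property always holds if $n=1$ or $|\mathcal{F}|=2$. When $\sum_iP_i=I$, or when one of the $P_i$'s is $I$, it means that the $P_i$'s commute. It thus fails for generic data once $n\ge2$ and $|\mathcal{F}|\ge3$.

We begin by deciding when boundedness needs no assumption on the weights.

\begin{theorem}\label{thm:boun}
Let the $P_i$'s be given. If they are SDC, then the estimates of SE are bounded for all $M$, $q_i$'s, and $\mathcal{A}$. If they are not, then there are $M$, $q_i$'s, and $\mathcal{A}$ such that the network is uniformly connected and $\max_{i\in\mathcal{M}(k)}\|z_i(k)-z\|$ grows exponentially in $k$.
\end{theorem}

Such growth is compatible with $V$ being non-increasing, because the large errors belong to members with small weights. The next lemma limits this effect: across a connected window, the estimates cannot be far apart unless $V$ drops accordingly.

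\begin{lemma}\label{lem:diam}
Let $[s,t]$ be a connected window with floor $\alpha$, and let $\Delta$ be the diameter of $\{z_i(k):k\in[s,t],\,i\in\mathcal{M}(k)\}$. Then,
\begin{align*}
\alpha\Delta^2\le4(36\kappa)^M(V(s)-V(t)).
\end{align*}
\end{lemma}

The factor $4(36\kappa)^M$ depends neither on the length of the window nor on how unequal the weights have become. This leads to a contraction bound in which $\alpha$ appears only to the first power. Put $K=(36\kappa)^{M+1}$.

\begin{lemma}\label{lem:decr}
Let $[s,t]$, with $s<t$, be a connected window with floor $\alpha$. Then,
\begin{align*}
V(t)\le\frac{\gamma}{\gamma+1}V(s),\quad\gamma=\min\Bigl\{\Bigl\lfloor\frac{t-s}{2}\Bigr\rfloor,K\Bigr\}\frac{\beta}{\alpha}.
\end{align*}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:conv}
Let the $P_i$'s, with $|\mathcal{F}|\ge2$, and a sequence $a$ in $(0,1]$ be given. Call $a$ {\em safe} if SE achieves \eqref{eq:goal} for all $M$, all $q_i$'s, and all $\mathcal{A}$ under which the network is $a$-connected.
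\begin{enumerate}
\item[(i)] If the $P_i$'s are SDC, then $a$ is safe if and only if $\sum_ja_j=\infty$.
\item[(ii)] If the $P_i$'s are not SDC, then $a$ is safe if and only if
\begin{align}
\lim_{j\to\infty}\frac{a_1+\cdots+a_j}{1+\ln(1/a_j)}=\infty.\label{eq:crit}
\end{align}
When \eqref{eq:crit} fails, the estimates can be unbounded in an $a$-connected network whose size $M$ depends only on the $P_i$'s.
\end{enumerate}
In both cases, with $\mu$ and the $k_j$'s as in Definition~\ref{def:aconn}, all $k\in[k_{j-1},k_j]$ and $i\in\mathcal{M}(k)$ satisfy
\begin{align}
\|z_i(k)-z\|^2\le\frac{V(0)}{\mu a_j}\exp\Bigl(-\frac{\mu}{(K+1)\beta}\sum_{l=1}^{j-1}a_l\Bigr).\label{eq:err}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:harm}
A sequence in $(0,1]$ with $ja_j\to\infty$ is safe for all $P_i$'s. The sequence $a_j=1/j$ is safe if and only if the $P_i$'s are SDC.
\end{corollary}

\begin{proof}
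In the first case, $(a_1+\cdots+a_j)/\ln j\to\infty$, and $\ln(1/a_j)\le\ln j$ for large $j$. In the second, $\sum_ja_j=\infty$, but the ratio in \eqref{eq:crit} tends to $1$.
\end{proof}

The numerator in \eqref{eq:crit} measures the contraction that the first $j$ windows must produce. The denominator measures the amplification that window $j$ can produce by passing an error to ever lighter members.

\begin{remark}
Theorem~\ref{thm:conv} characterizes lower bounds on the weights. A particular $\mathcal{A}$ may still give convergence when the condition fails, and necessity is not claimed for each fixed small $M$. Part~(i) reduces to scalars, where the sorting argument of \cite{NOOT} could replace Lemma~\ref{lem:diam}. The main contribution is part~(ii).
\end{remark}

Finally, we return to the hypotheses of \cite[Theorem~3]{LT}.

\begin{theorem}\label{thm:rate}
Suppose the network is uniformly connected under $\mathcal{A}$ with $h^*>0$, and $Q_i(k)\ge\alpha I$ for some $\alpha>0$, all $k\in\mathbb{N}$, and all $i\in\mathcal{M}(k)$. Then, for all such $k$ and $i$,
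\begin{align}
\alpha\|z_i(k)-z\|^2\le V(k)\le V(0)\Bigl(\frac{\gamma^*}{\gamma^*+1}\Bigr)^{\lfloor k/h^*\rfloor},\label{eq:rate}
\end{align}
where $\gamma^*=\min\{\lfloor h^*/2\rfloor,K\}\,\beta/\alpha$. Conversely, for any values with $2\le h^*\le M-1$ and $\beta/\alpha\ge3h^*$, there is an instance with $V(jh^*)\ge V(0)/6>0$ for all $j\in\mathbb{N}$ up to $(h^*-1)\beta/(12\alpha)$.
\end{theorem}

In \cite{LT}, inequality \eqref{eq:rate} is proved with
\begin{align}
M\min\{M^{h^*+1},M!\}(4\beta/\alpha)^{\min\{h^*,M-1\}}\label{eq:old}
\end{align}
in place of $\gamma^*$. The new constant is smaller whenever $h^*\le M!$, and it is optimal up to an absolute factor in the range covered by the converse. We do not claim that $K$ is optimal. For extremely long windows and weights that stay large, \eqref{eq:old} can be the smaller of the two.

\section{Illustrative Examples}\label{sec:exam}

\begin{example}
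Let $a_j=j^{-\theta}$ with $0<\theta<1$. By \eqref{eq:err}, all errors in window $j$ are $O(\exp(-cj^{1-\theta}))$ for some $c>0$, whatever the data and the window lengths. For long windows, \cite[Lemma~2]{LT} guarantees a relative decrease of $V$ only of order $a_j^{M-1}$. This is summable when $\theta>1/(M-1)$, and then does not even yield $V(k)\to0$.\hfill$\square$
\end{example}

\begin{example}
For $0\le\varepsilon<1$, let
\begin{align*}
P_1=I,\quad P_2=\begin{bmatrix}1+\varepsilon&0\\0&1-\varepsilon\end{bmatrix},\quad P_3=\begin{bmatrix}1&\varepsilon\\\varepsilon&1\end{bmatrix}.
\end{align*}
These matrices are SDC only for $\varepsilon=0$, which is average consensus. Let $a_j=1$ for odd $j$. If $a_j=e^{-\sqrt{j}}$ for even $j$, then $a$ is safe for every $\varepsilon$. If $a_j=e^{-j}$ for even $j$, then $a$ is safe for $\varepsilon=0$, but permits unbounded estimates, in a large enough network, for every $\varepsilon>0$.\hfill$\square$
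\end{example}

\section{Conclusion}\label{sec:conc}

We have determined which lower bounds on the weight matrices, imposed window by window, guarantee that SE converges in networks of every size. The answer depends on the data only through simultaneous diagonalizability, which also decides whether SE is always bounded. Under the original uniform hypotheses, we have obtained a rate constant linear in $\beta/\alpha$. The least number of agents needed to make given non-diagonalizable data diverge remains open.

\appendix

Throughout the Appendix, $g_e$ denotes the difference between the values at the two ends of an edge $e$. The edges of $\mathcal{H}(s,t)$ correspond to the terms of $d(s+1),\ldots,d(t)$. Hence, if $[s,t]$ has floor $\alpha$,
\begin{align}
\alpha\sum_e\|g_e\|^2\le V(s)-V(t).\label{eq:edges}
\end{align}

\section*{Proof of Proposition~\ref{pro:comp}}

If meeting $k$ is not in $X$, then $X(k)=X(k-1)$ and these members keep their variables. If it is in $X$, then $G^-(k)\subset X(k-1)$, and $X(k)$ is obtained by replacing $G^-(k)$ with $G^+(k)$. Thus the total weight is constant. It is positive because every vertex is occupied at some time, which proves~(i). Statement~(ii) follows from \eqref{eq:pyth}.

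For~(iii), let $[s',t']\subset[s,t]$ be connected. Send each initial vertex of $\mathcal{H}(s',t')$ to the vertex of $\mathcal{H}(s,t)$ that its member occupies at time $s'$, and send each meeting to itself. Edges go to edges, so all members at time $s'$ belong to one component of $\mathcal{H}(s,t)$. By~(i), there is no other component.

\section*{Proof of Theorem~\ref{thm:boun}}

If the $P_i$'s are SDC, Remark~\ref{rem:coor} lets us take them diagonal. Then all $Q_i(k)$'s are diagonal, and each coordinate of $x(k)$ is a convex combination of the same coordinates of the incoming estimates. The interval spanned by each coordinate over the members can only shrink, so the estimates are bounded.

For the converse, we set up a construction that is also used for Theorem~\ref{thm:conv}. Write $\mathcal{F}=\{1,\ldots,f\}$ and choose coordinates in which $\sum_lP_l=I$. A {\em team of scale $\tau$ at $x$} is a set of $f$ members with matrices $\tau P_1,\ldots,\tau P_f$ and common estimate $x$. Its total matrix is $\tau I$. Each of the following operations takes at most $f+1$ meetings:
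\begin{itemize}
\item {\em Split.} Each member of a team meets one joining agent. This gives two teams of scale $\tau/2$ at $x$.
\item {\em Average.} Teams of scales $\tau,\tau'$ at $x,x'$ hold one meeting without membership change. Both move to $(\tau x+\tau'x')/(\tau+\tau')$.
\item {\em Merge.} Two teams average. Each member of one then leaves through a meeting with its counterpart in the other. This gives one team of scale $\tau+\tau'$.
\item {\em Exchange.} Two teams of equal scale at $x,x'$ swap their $l$th members. Each new team then meets without membership change. They arrive at $(I-P_l)x+P_lx'$ and $(I-P_l)x'+P_lx$.
\end{itemize}
All four preserve the sum of scale times position over the teams involved.

Given $y\ne0$, let $q_1=y$, $q_2=-y$, and $q_l=0$ for $l>2$, so that $z=0$. Let $\Sigma(\sigma)$ be the state in which the members form two teams of scale $1/2$, at $\sigma y$ and $-\sigma y$. The state $\Sigma(1)$ is reached as follows. Each initial member meets a joining agent, which creates two copies of the initial population. The first copy meets and moves to $0$. The copies then swap their first members, and each copy meets. They arrive at $P_1z_1(0)=y$ and at $-y$.

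So far the $P_i$'s were arbitrary. For $E\subset\mathbb{R}^n$, let
\begin{align*}
\Phi(E)=\{(I-P_l)x+P_lx':x,x'\in E,\ l\in\mathcal{F}\}.
\end{align*}

\begin{lemma}\label{lem:grow}
If the $P_l$'s are not SDC, there are $y\ne0$, $N\in\mathbb{P}$, $c_0>0$, $\xi>1$, and sets $E_0=\{y,-y\},E_1,E_2,\ldots$ such that, for all $p\in\mathbb{N}$,
\begin{align*}
|E_p|\le N,\quad E_{p+1}\subset\Phi(E_p),\quad\max_{x\in E_p}\|x\|\ge c_0\xi^p.
\end{align*}
\end{lemma}

\begin{proof}
Since the $P_l$'s are symmetric, $\mathbb{R}^n$ is an orthogonal sum of minimal nonzero common invariant subspaces. One of them, say $U$, has dimension at least two, as otherwise the $P_l$'s would be SDC. We work in $U$ and denote its closed unit ball by $\mathbb{B}$.

For a unit vector $e$, we have $\|(I-P_l)e\|+\|P_le\|\ge1$, with equality only if $e$ is an eigenvector of $P_l$. By minimality, $U$ contains no common eigenvector. Compactness therefore allows us to define $\xi>1$ by
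\begin{align*}
\xi^2=\min_{e\in U,\,\|e\|=1}\ \max_l\bigl(\|(I-P_l)e\|+\|P_le\|\bigr).
\end{align*}
Let $E\subset U$ be finite, with convex hull containing $\rho\mathbb{B}$. For a unit vector $e\in U$, maximizing separately over $x$ and $x'$ gives
\begin{align*}
\max_{x''\in\Phi(E)}e^Tx''\ge\rho\max_l\bigl(\|(I-P_l)e\|+\|P_le\|\bigr)\ge\xi^2\rho.
\end{align*}
Hence the convex hull of $\Phi(E)$ contains $\xi^2\rho\mathbb{B}$. Fix a finite set $W\subset\mathbb{B}$ whose convex hull contains $\xi^{-1}\mathbb{B}$. By Carath\'eodory's theorem, each point of $\xi^2\rho W$ is a convex combination of at most $n+1$ points of $\Phi(E)$. Thus $\Phi(E)$ has a subset of at most $(n+1)|W|$ points whose convex hull contains $\xi\rho\mathbb{B}$.

To start, take any nonzero $y\in U$ and let $E_{p+1}=\Phi(E_p)$ for $p<n$. These sets are symmetric about $0$, and $E_{p+1}$ contains both $x$ and $(I-2P_l)x$ for each $x\in E_p$. Their spans therefore increase strictly until they become invariant, that is, equal to $U$. So the convex hull of $E_n$ contains $\rho_0\mathbb{B}$ for some $\rho_0>0$. For $p\ge n$, choose $E_{p+1}$ as in the preceding paragraph. The sizes are bounded, the convex hull of $E_p$ contains $\xi^{p-n}\rho_0\mathbb{B}$ for $p\ge n$, and $y\in E_p$ for $p<n$. The lemma follows.
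\end{proof}

Fix $b\in\mathbb{P}$ with $2^b>2N$. Suppose there is one team of scale $\tau$ at each point of $\sigma E_p$. A {\em stage} consists of three steps. First, split each of these teams into $2^b$ copies. Second, for each point of $\sigma E_{p+1}$, produce a team there by an exchange between two copies not used before. This uses at most $2N$ copies, so every old team has an unused copy. Third, merge all remaining teams created in this stage into one team, the {\em sink}, which is shared by successive stages. A stage thus leaves one team of scale $2^{-b}\tau$ at each point of $\sigma E_{p+1}$. It involves at most $2^bN+1$ teams at a time and a number of meetings bounded independently of $p$.

Take $M=f(2^bN+3)$ and run stages forever from $\Sigma(1)$, reusing agents that have left. Within a stage, every member of an old team is linked to the sink through an unused copy. Each stage is therefore a connected window, and Proposition~\ref{pro:comp}(iii) gives $h^*<\infty$. At every time in the stage from $E_p$ to $E_{p+1}$, there are members at all points of at least one of these two sets. By Lemma~\ref{lem:grow}, the largest error grows exponentially.

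\section*{Proof of Lemma~\ref{lem:diam}}

We show that a wide region containing few members at a time cannot be crossed. The idea of exploiting the number of values present at one time was suggested by Sonin's barriers for finitely valued martingales \cite{Sonin}. No martingale is available here, and we use Proposition~\ref{pro:comp}(ii) instead.

Let $D=V(s)-V(t)$, fix $\delta>\sqrt{D/\alpha}$, and put
\begin{align*}
L_m=2\delta(6\sqrt{\kappa})^m,\quad m\in\mathbb{N}.
\end{align*}
By \eqref{eq:edges}, $\|g_e\|<\delta$ for every edge in the graph of every subwindow. A {\em slab of width $L$} is a set $\{x:\lambda<\phi(x)<\lambda+L\}$, specified by $\lambda\in\mathbb{R}$ and a $1$-Lipschitz function $\phi:\mathbb{R}^n\to\mathbb{R}$. A path {\em crosses} it if the value at one end has $\phi\le\lambda$ and the value at the other has $\phi\ge\lambda+L$. We say that a member is in a set if its estimate is.

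\begin{lemma}\label{lem:slab}
Let $m\in\mathbb{N}$ and $[s',t']\subset[s,t]$. If a slab of width $L_m$ contains at most $m$ members at each time $k$ with $s'<k<t'$, then no path of $\mathcal{H}(s',t')$ crosses it.
\end{lemma}

\begin{proof}
We use induction on $m$, for all subwindows and slabs at once. Times with $s'<k<t'$ are called interior.

Let $m=0$. The only vertices that can have values in the slab are initial vertices and meeting $t'$. An initial vertex cannot be an inner vertex of a simple path. A simple crossing path thus has at most one vertex in the slab, and passes from one side to the other in at most two edges. This is impossible because $L_0=2\delta$.

Let $m\ge1$, and put
\begin{align*}
\rho=L_{m-1},\quad r=\sqrt{2\kappa}\,\rho,\quad R=r+\rho.
\end{align*}
Then $2R+\rho\le L_m$. If the slab $\{\lambda+R<\phi<\lambda+R+\rho\}$ contains no member at any interior time, the induction hypothesis applies to it and we are done. Otherwise, it contains $c=z_i(u)$ for some interior time $u$ and some member $i$. Let $B_\rho$, $B_r$, and $B_R$ be the open balls about $c$ with the indicated radii. The ball $B_R$ lies in the original slab, so it contains at most $m$ members at each interior time.

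We claim that {\em $B_r$ contains a member at every interior time}. Since $B_r$ lies in the original slab and is disjoint from $\{\lambda<\phi<\lambda+\rho\}$, the latter slab then contains at most $m-1$ members at each interior time. The induction hypothesis applied to it finishes the proof.

Suppose the claim is false, and let $v$ be an interior time nearest to $u$ at which $B_r$ contains no member. It may lie before or after $u$. Moving from $u$ to $v$, with $u$ included, let $p$ be the first time at which $B_\rho$ contains $m$ members. If there is no such time, let $p=v$.

{\em Step~1: $p\ne v$.} Strictly between $u$ and $p$, the slab $\{0<\|x-c\|<\rho\}$ contains at most $m-1$ members. In the graph of the window with endpoints $u$ and $p$, consider the component occupied by $i$ at time $u$. It has a vertex with value $c$, so by the induction hypothesis all its values lie in $B_\rho$. By Proposition~\ref{pro:comp}(i), it has a member at time $p$. Hence $p\ne v$. Consequently, at time $p$ there are $m$ members in $B_\rho$ and none in $B_R-B_\rho$.

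{\em Step~2: a contradiction.} Strictly between $p$ and $v$, the ball $B_r$ contains a member. So the slab $\{r<\|x-c\|<R\}$, of width $\rho$, contains at most $m-1$. In the graph of the window with endpoints $p$ and $v$, let $X$ be the component occupied at time $p$ by some member in $B_\rho$. By the induction hypothesis, all values of $X$ lie in $B_R$. Thus the members of $X(p)$ are all in $B_\rho$, while those of $X(v)$ are all outside $B_r$.

Let $\nu=\sum_{j\in X(k)}w_j(k)$, which is constant, and let $Y(k)=\sum_{j\in X(k)}\|z_j(k)-c\|_{Q_j(k)}^2$. By \eqref{eq:w},
\begin{align*}
Y(p)\le\kappa\rho^2\nu=r^2\nu/2\le Y(v)/2.
\end{align*}
Since $X(v)\ne\emptyset$, we also have $Y(v)\ge\alpha r^2$. Therefore,
\begin{align*}
Y(v)-Y(p)\ge\alpha r^2/2\ge4\alpha\delta^2>D.
\end{align*}
This contradicts Proposition~\ref{pro:comp}(ii), whichever of $p$ and $v$ comes first, and proves the claim.
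\end{proof}

The hypothesis of Lemma~\ref{lem:slab} always holds for $m=M$. Apply it on $[s,t]$ with $\lambda=0$ and with $\phi$ the distance to the value of any vertex. Since $\mathcal{H}(s,t)$ is connected, $\Delta<L_M$. Letting $\delta$ decrease to $\sqrt{D/\alpha}$ proves Lemma~\ref{lem:diam}.

\section*{Proof of Lemma~\ref{lem:decr}}

Let $D=V(s)-V(t)$. It suffices to show that $V(t)\le\gamma D$. Taking $c$ in \eqref{eq:mean} to be any estimate at time $t$, we obtain from \eqref{eq:w} and Lemma~\ref{lem:diam} that
\begin{align*}
V(t)\le\kappa\beta\Delta^2\le K\beta D/\alpha.
\end{align*}

The other bound is a path argument of the kind used for Poincar\'e inequalities \cite{DS}. Let $h=t-s$. Since the graph is connected, every initial vertex is a leaf attached to a meeting. So every member at time $t$ occupies a meeting, and the $h$ meetings induce a connected subgraph. A center of a spanning tree of this subgraph is within $\lfloor h/2\rfloor$ edges of every meeting. Let $c$ be its value. The Cauchy--Schwarz inequality along a path gives
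\begin{align*}
\|z_i(t)-c\|_{Q_i(t)}^2\le\lfloor h/2\rfloor\sum_e\|g_e\|_{Q_i(t)}^2,
\end{align*}
where the sum runs over all edges. Sum over $i\in\mathcal{M}(t)$ and use $\sum_iQ_i(t)\le\beta I$, \eqref{eq:mean}, and \eqref{eq:edges}. This gives $V(t)\le\lfloor h/2\rfloor\beta D/\alpha$.

\section*{Proof of Theorem~\ref{thm:conv}}

Write $A_j=a_1+\cdots+a_j$.

{\em Sufficiency.} Let the network be $a$-connected. Since $\mu a_l\le\beta$, Lemma~\ref{lem:decr} gives
\begin{align*}
V(k_l)\le\Bigl(1-\frac{\mu a_l}{(K+1)\beta}\Bigr)V(k_{l-1}).
\end{align*}
For $k\in[k_{j-1},k_j]$, we also have $\mu a_j\|z_i(k)-z\|^2\le V(k_{j-1})$. These inequalities prove \eqref{eq:err}. Under \eqref{eq:crit}, $A_j\to\infty$ and $\ln(1/a_j)=o(A_j)$. As $A_{j-1}\ge A_j-1$, the right-hand side of \eqref{eq:err} tends to zero.

Now let the $P_i$'s be SDC, assume only that $\sum_ja_j=\infty$, and use coordinates in which they are diagonal. Let $\Delta_j$ be the diameter of the estimates in the $j$th window. Lemma~\ref{lem:diam} gives
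\begin{align*}
\mu\sum_ja_j\Delta_j^2\le4(36\kappa)^MV(0),
\end{align*}
so $\liminf_j\Delta_j=0$. As in the proof of Theorem~\ref{thm:boun}, the interval spanned by each coordinate over the members can only shrink. Its length therefore tends to zero. It contains the corresponding coordinate of the weighted mean $z$, so \eqref{eq:goal} holds.

{\em Necessity.} We use the coordinates, teams, and states $\Sigma(\sigma)$ from the proof of Theorem~\ref{thm:boun}. After reaching $\Sigma(1)$, the action sequence consists of blocks of two kinds.

A {\em slow block} has a parameter $\theta\in\{\frac12,\frac14,\ldots\}$. From the team at $\sigma y$, detach a team of scale $\theta/2$. To do so, split once, and then repeatedly split the detached team and merge one half back. Average the detached team with the team at $-\sigma y$, and merge it back into the team it came from. This turns $\Sigma(\sigma)$ into $\Sigma(\sigma')$, where
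\begin{align}
\sigma'=\frac{1-\theta}{1+\theta}\,\sigma\ge e^{-3\theta}\sigma.\label{eq:slow}
\end{align}
The block uses at most four teams at a time, all of scale at least $\theta/2$.

A {\em fast block} has a parameter $r\in\mathbb{N}$. It is available when the $P_i$'s are not SDC, with $y$ taken from Lemma~\ref{lem:grow}. Split both teams and set one half of each aside. Run $r$ stages from the other two halves. Merge the resulting teams and the sink into one team, which by conservation has scale $1/2$ and is at $0$. Split it, and merge one half into each of the teams set aside. This turns $\Sigma(\sigma)$ into $\Sigma(\sigma/2)$. The block uses at most $2^bN+3$ teams at a time, all of scale at least $2^{-2-br}$. During the block, some estimate has norm at least $c_0\xi^r\sigma$.

In either block, the two final teams lie in one component. By Proposition~\ref{pro:comp}(i), every block is a connected window. If all scales in a block are at least $\tau$, it has floor $\tau\min_l\lambda_{\min}(P_l)$. For $\eta\in(0,\frac12]$, let $\theta_j$ be the power of two in $(\eta a_j/2,\eta a_j]$.

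For~(i), suppose $\sum_ja_j<\infty$. Take $M=4f$, any $y\ne0$, and $\eta=\frac12$, and let block $j$ be slow with parameter $\theta_j$. The network is $a$-connected. By \eqref{eq:slow}, $\sigma$ stays bounded away from zero, so \eqref{eq:goal} fails.

For~(ii), suppose \eqref{eq:crit} fails. Then there are $C>0$ and an infinite set $J\subset\mathbb{P}$ such that
\begin{align}
A_j\le C(1+\ln(1/a_j)),\quad\forall j\in J.\label{eq:fail}
\end{align}
Along $J$ we have $a_j\to0$. Indeed, this follows from \eqref{eq:fail} if $A_j\to\infty$, and from summability otherwise. Put
\begin{align*}
\epsilon=\frac{\log_2\xi}{b},\quad\eta=\min\Bigl\{\frac12,\frac{\epsilon}{6C}\Bigr\},\quad r_j=\Bigl\lfloor\frac{\log_2(1/a_j)}{b}\Bigr\rfloor.
\end{align*}
Choose $j_1<j_2<\cdots$ in $J$ with $a_{j_l}^{\epsilon/2}\le4^{-l}$. Let block $j$ be fast with parameter $r_j$ if $j$ is one of the $j_l$'s, and slow with parameter $\theta_j$ otherwise. All scales in block $j$ are at least $\eta a_j/4$. The network is therefore $a$-connected, with $M=f(2^bN+3)$.

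By \eqref{eq:slow} and \eqref{eq:fail}, block $j=j_l$ starts with
\begin{align*}
\sigma\ge2^{-l}e^{-3\eta A_j}\ge2^{-l}e^{-\epsilon/2}a_j^{\epsilon/2}.
\end{align*}
Also, $\xi^{r_j}\ge\xi^{-1}a_j^{-\epsilon}$. Hence some estimate in this block has norm at least
\begin{align*}
c_0\xi^{-1}e^{-\epsilon/2}\,2^{-l}a_j^{-\epsilon/2}\ge c_0\xi^{-1}e^{-\epsilon/2}\,2^l.
\end{align*}
Thus the estimates are unbounded.

\section*{Proof of Theorem~\ref{thm:rate}}

By Proposition~\ref{pro:comp}(iii), every window $[jh^*,(j+1)h^*]$ is connected. Lemma~\ref{lem:decr} and the monotonicity of $V$ give \eqref{eq:rate}.

For the converse, scale so that $\alpha=1$, write $h=h^*$, and let $B=(\beta-h+1)/2$. Then $B\ge\beta/3\ge h$. Take $n=1$ and $h+1$ permanent members, labeled $0,\ldots,h$, with $P_0=P_h=B$ and all other $P_i=1$. No other agent joins. The pairs $\{0,1\},\ldots,\{h-1,h\}$ meet cyclically in this order. A window is connected exactly when it contains at least $h$ meetings, so the instance has the required $h^*$, $\alpha$, and $\beta$.

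Let $u_l=z_l-z_{l-1}$ for $1\le l\le h$, and choose the $q_i$'s so that initially $u=(1,\ldots,1,0)$. The meeting of $\{l-1,l\}$ sets $u_l$ to zero. If $1<l<h$, it adds half of the old $u_l$ to each neighboring gap. If $l\in\{1,h\}$, it adds the fraction $B/(B+1)$ to the only neighboring gap, and the rest is lost.

These updates have nonnegative coefficients, so the gaps are bounded above by those of the system in which nothing is lost. That system returns to $(1,\ldots,1,0)$ after each cycle: each end meeting closes a gap equal to $1$, and each other meeting closes a gap equal to $2$. Hence the actual sum $\sum_lu_l=z_h-z_0$ loses at most $2/(B+1)$ per cycle.

After $j\le(h-1)\beta/12\le(h-1)B/4$ cycles, we thus have $z_h-z_0\ge(h-1)/2$. The two end members alone then give $V(jh)\ge B(h-1)^2/8$. On the other hand, taking $c$ in \eqref{eq:mean} to be the midpoint of the initial range gives $V(0)\le\beta(h-1)^2/4\le3B(h-1)^2/4$. Therefore $V(jh)\ge V(0)/6>0$.

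\end{document}
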